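# Finding Silent Super-spreaders in SIS Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Susceptible-Infected-Susceptible (SIS) epidemic, a high-degree vertex is re-infected almost as soon as it recovers. Sridhar and Ghosh used this effect to identify such vertices from their own infection records in constant time. An asymptomatic carrier, however, leaves no record. We ask how long it takes to tell such a carrier from an environmental reservoir that infects the same people.

We show that rapid re-infection now works against the observer, so that larger super-spreaders are harder to expose. Let $D$ be the carrier's degree, and let $\beta,\gamma$ be the infection and recovery rates. If $2\beta>\gamma$, the critical observation window has order $D$ on every bounded-degree network of reporting individuals. If $2\beta<\gamma$, it has order at least $D^{\beta/(\gamma-\beta)}$ on every network, and stars attain this bound. For all rates and all bounded-degree networks, an explicit functional of the trajectory determines, up to a logarithmic factor, when detection becomes possible. Our algorithm needs neither the network nor the rates.

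## I. Introduction

When a group of people keeps falling ill for no visible reason, there are two classical explanations. One is a contaminated *reservoir*, such as the Broad Street pump. The other is a silent *carrier*, such as Mary Mallon. The distinction matters for control, since vaccinating one person stops a carrier but does not stop a pump.

Sridhar and Ghosh [1] showed that super-spreaders who report their infections are easy to find. In an SIS epidemic on $n$ vertices, a vertex of degree $D=n^\alpha$ keeps much of its neighborhood infected, and is in turn re-infected about $1/D$ time units after each recovery. This "echo chamber" reveals the vertex within a window of order $1/\alpha$. Their statistic is computed entirely from the super-spreader's own record.

Here we study what happens when that record is missing. The echo chamber keeps the carrier infected nearly all the time, so it resembles a reservoir. Its only traces are brief *pauses* in transmission, each of which typically prevents $O(1)$ infections.

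On bounded-degree networks, the people exposed to the hidden source can still be identified in time $\log^2 n$ (Lemma 3). Deciding whether the source is a person takes time polynomial in $D$, and the exponent has a phase transition at $\beta/\gamma=1/2$ (Theorem 1). Above the transition, one must accumulate evidence from many ordinary pauses. Below it, one exceptionally long pause may settle the question much sooner. How much sooner depends on the network, and Theorem 2 gives the formula.

*Related work.* In the Susceptible-Infected model, the infection of a vertex of degree $n^\alpha$ causes a jump in the total infection rate. This jump can be detected without vertex labels when $\alpha>1/2$, and in general cannot when $\alpha<1/2$ [2], [3]. A reservoir that switches on causes the same jump, and our pauses are too brief to satisfy the hypotheses of [3]. Structure learning for SIS epidemics [4] assumes that every vertex reports. SIS models with external infection appear in [5], and [6] tests external infection against spread among the observed vertices. We know of no earlier bounds for the problem considered here.

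Several of our tools are borrowed. The dichotomy between many weak signals and one strong signal is familiar from sparse mixtures [7], [8]. Our lower bounds use a posterior-odds recursion in the style of Shiryaev [9], and our scan is a variant of CUSUM [10]. The exponent solves a moment equation of the kind found by Kesten [11] and by Derrida and Hilhorst [12] for products of random matrices. Lemma 1 includes a version of the well-known persistence of infection on stars [13], [1]. Lemma 3 follows the idea of learning edges from favorable local update patterns [14].

*Notation.* We write $\mathcal N(u)$ for the neighborhood of $u$. Limits are taken as $n\to\infty$, "w.h.p." means with probability $1-o(1)$, and $O_P$ denotes a bound in probability. The positive constants $c,C$ do not depend on $n$ and may change between lines. The *drift* of a process is its instantaneous conditional expected rate of change.

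*Organization.* Section II presents the model, the theorems and the algorithm. Section III contains the proofs, and Section IV lists open problems.

## II. Definitions and main results

### A. The SIS model with a hidden source

Let $G=(V,E)$ be a graph on $n$ reporting vertices. An infected vertex recovers at rate $\gamma$ and infects each susceptible neighbor at rate $\beta$, where $\beta,\gamma>0$ are fixed. A set $A\subseteq V$ of size $D$ is also exposed to a hidden source. We compare two hypotheses.

- **Carrier** ($\mathbb P_{\rm c}$). The source is an additional vertex with neighborhood $A$. It is infected at time $0$ and follows the same SIS dynamics as the other vertices.
- **Reservoir** ($\mathbb P_\lambda$). The source infects each susceptible vertex of $A$ at a constant rate $\lambda$.

**Assumption 1.** We have $D\ge n^\alpha$ for a fixed $\alpha>0$. The rate $\lambda$ may depend on $n$, but stays in a compact subset of $(0,\infty)$. The initial state of $V$ is arbitrary and is the same under both hypotheses. We observe the trajectory of every vertex of $V$, and nothing else.

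**Assumption 2.** The maximum degree of $G$ is at most a constant $d$.

Assumption 1 is in force throughout. We write $\mathcal F_t$ for the observations up to time $t$. For a stopping time $\tau$, let $\mathrm{TV}(\tau)$ be the total variation distance between $\mathbb P_{\rm c}$ and $\mathbb P_\beta$ on $\mathcal F_\tau$. If $\mathrm{TV}(\tau)\to0$, then no test that stops by time $\tau$ asymptotically beats guessing, even if it knows $G$, $A$ and the rates. A test *succeeds* if it is correct w.h.p. under $\mathbb P_{\rm c}$ and under every $\mathbb P_\lambda$.

### B. Distinguishing a carrier from a reservoir

Our first result concerns fixed observation windows. Define
$$
\kappa_*:=\begin{cases}\beta/(\gamma-\beta)&\text{if }2\beta<\gamma,\\ 1&\text{otherwise.}\end{cases}
$$

**Theorem 1.**

(a) *If $2\beta\ne\gamma$ and $T=o(D^{\kappa_*})$, then $\mathrm{TV}(T)\to0$. This holds for every graph $G$, whatever its degrees.*

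(b) *Under Assumption 2, if $T/D\to\infty$, then some test based on $[0,T]$ succeeds.*

(c) *If, in addition, the vertices of $A$ have no neighbors in $G$, then $T/D^{\kappa_*}\to\infty$ suffices.*

For $2\beta>\gamma$, withholding one record therefore raises the time needed to recognize a super-spreader of degree $n^\alpha$ from a constant to order $n^\alpha$.

For smaller $\beta$, the answer depends on the other contacts of $A$, which can transmit during a pause and so conceal it. Say that a susceptible vertex has *type* $j$ if it has $j$ infected neighbors in $G$. The type of an infection is the type of its vertex just beforehand. An infection of type $0$ is *unexplained*.

Let $p(t)$ be the fraction of $A$ that is infected, and let $q_j(t)$ be the fraction that is susceptible and of type $j$. We call $(p,q_0,q_1,\dots)$ the *profile*. With $z_j:=j/(j+1)$, define
$$
\Psi_t(x):=x\,(1-2p(t))-p(t)-\sum_{j\ge1}j\,q_j(t)\,(1-z_j^{\,x}),
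$$
$$
\kappa(t):=\max\{x\in[0,1]:\Psi_t(x)\le0\}.
$$
Our second result says that evidence accumulates at rate about $D^{-\kappa(t)}$. Let $\sigma(a)$ be the time at which the *clock* $\int_2^tD^{-\kappa(s)}\,ds$ reaches $a$. Note that $\sigma(a)\le 2+aD$.

**Theorem 2.** *Suppose that Assumption 2 holds.*

(a) *If $a=o(1/\log D)$, then $\mathrm{TV}(\sigma(a))\to0$.*

(b) *If $a\to\infty$ and $a\le\log D$, then Algorithm 1 succeeds, and w.h.p. it stops by time $\sigma(a)+\log^2n$.*

No stationarity or mixing is assumed. If the profile does settle near a limit, the critical window is $D^{\kappa+o(1)}$, with $\kappa$ computed from that limit.

**Remark (Counting silent super-spreaders).** The obstruction persists when reservoirs are ruled out. In the regime of Theorem 1(a), one carrier adjacent to $A$ cannot be distinguished from two carriers adjacent to the two halves of $A$. To see this, replace the two carriers by reservoirs one at a time, revealing the second while replacing the first. The proof applies to both steps, because it is unaffected by constant infection rates outside the exposed set.

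### C. The detection algorithm

Consider first a star, where $p\approx\beta/(\beta+\gamma)$. Under $\mathbb P_\beta$, the longest lull between infections in $[0,T]$ lasts about $\log(DT)/(\beta(1-p)D)$. A carrier pauses about $\gamma T$ times, and its longest pause lasts about $\log T/(\beta pD)$. For $p<1/2$, this pause stands out once $T$ exceeds $D^{p/(1-2p)}=D^{\beta/(\gamma-\beta)}$.

There is also a second signal. Just after an unexplained infection, the carrier is certainly infected, while at a typical time it is susceptible with probability of order $1/D$. Unexplained infections therefore cluster slightly. Measuring this effect takes about $D^2$ infections, or time $D$. The two time scales cross at $2\beta=\gamma$.

The algorithm looks for both signals. Set $T_0:=\log^2n$ and $\ell:=(\log D)^2/D$.

**Algorithm 1** (Carrier or reservoir)

*Input:* the observed trajectory, the degree bound $d$, and a parameter $a$.

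1. From $[0,T_0]$, estimate $A$ and the sets $\mathcal N(u)$, $u\in A$, as in Lemma 3. Use them to compute the quantities below.
2. Let $\hat\lambda$ be the number of unexplained infections in $[1,2]$, divided by $D\int_1^2q_0$. Let $\Delta$ be the number of infections in $A$ during $[1,2]$, minus $\hat\lambda D\int_1^2\sum_j(j+1)q_j$. If $|\Delta|>D^{2/3}$, return *reservoir*.
3. Let $\tau_0<\tau_1<\cdots$ be the times of the unexplained infections after time $2$, and let $g_i:=D\int_{\tau_{i-1}}^{\tau_i}q_0$. Put $m:=\lceil\sqrt a\,D^2\rceil$ and $\varepsilon:=a^{-1/4}$. Wait until $\min\{\tau_m,\sigma(a)\}$.
4. If $\tau_m\le\sigma(a)$, let $\bar g$ be the mean of $g_1,\dots,g_m$, and let $F$ be the fraction of them that are at most $\varepsilon$. Return *carrier* if
$$
-\varepsilon^{-1}\log(1-F)-1/\bar g>\varepsilon^{1/4}/D,\tag{1}
$$
and *reservoir* otherwise.
5. If $\tau_m>\sigma(a)$, define
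$$
M(s,t):=\exp\Big(\hat\lambda D\int_s^t(1-2p)\Big)\prod z_j,\qquad h(s):=D\,a^{2/(3\kappa(s))}.
$$
The product has one factor $z_j$ for each type-$j$ infection in $A$ during $(s,t]$. A *grid time* $s\in D^{-1}\mathbb Z$, $s\geq2$, *raises an alarm* if $0<\kappa(s)<1$ and $M(s,t)\ge h(s)$ for some $t\in[s,s+\ell]$. Return *carrier* if some $s<\sigma(a)$ raises an alarm, and *reservoir* otherwise.

## III. Analysis of the carrier's pauses: Proofs of Theorems 1 and 2

We construct the process from independent Poisson processes. Each vertex has *recovery marks* of rate $\gamma$, and each ordered pair of neighbors has transmission *arrows* of rate $\beta$. A reservoir is always infected and sends arrows at rate $\lambda$ to each vertex of $A$. Under $\mathbb P_{\rm c}$ we set $\lambda:=\beta$. Throughout, $b:=D^{-1/2}$.

### A. Regularity of the profile

The function $\Psi_t$ is convex, and $\Psi_t(0)=-p(t)$. Since $\sum_jq_j=1-p$, we also have
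$$
\Psi_t(x)=(1+x)(1-2p)-\sum_{j\ge0}(j+1)\,q_j\,(1-z_j^{1+x}).\tag{2}
$$
Let $k(p):=p/(1-2p)$ for $p<1/3$, and $k(p):=1$ otherwise. Dropping the sum in the definition of $\Psi_t$ gives
$$
\kappa(t)\ge k(p(t))\ge p(t).\tag{3}
$$
The first inequality is an equality if $q_j(t)=0$ for all $j\ge1$. For $p_*:=\beta/(\beta+\gamma)$, we have $k(p_*)=\kappa_*$.

Convexity gives, for $\eta\in[0,1]$,
$$
\Psi_t((1-\eta)\kappa(t))\le-\eta\,p(t).\tag{4}
$$
Since $\Psi_t$ is Lipschitz in the profile, uniformly on $[0,1]$, it follows from (4) that $\kappa$ is Lipschitz on the profiles with $p\ge\delta$, for each $\delta>0$. Distances between profiles are measured in the $\ell^1$ norm.

For $t\ge r$, let $Y_r(t)$ be the fraction of vertices of $A$ that have a source arrow in $[t-r,t]$ with no later recovery mark up to time $t$. Then $DY_r(t)$ is binomial. For any given $r$, w.h.p.
$$
\sup_{r\le t\le D^2}\Big|Y_r(t)-\frac{\lambda}{\lambda+\gamma}\big(1-e^{-(\lambda+\gamma)r}\big)\Big|\le\tfrac12D^{-1/3}.\tag{5}
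$$
Indeed, Hoeffding's inequality applies on a grid of mesh $b$, and w.h.p. every interval of length $b$ contains $O(\sqrt D)$ of the relevant arrows and marks. Under $\mathbb P_\lambda$ we have $p(t)\ge Y_r(t)$. None of this requires Assumption 2.

**Lemma 1.** *Under Assumption 2, there are constants $\delta,K>0$ such that, under either hypothesis, the following hold w.h.p. for all $t\in[1,D^2]$:*

(i) *$p(t)\ge\delta$ and $q_0(t)\ge\delta$;*

(ii) *the profile varies by at most $Kb$ on $[t-b,t]$;*

(iii) *the source is infected for at least half of $[t-1,t]$.*

*Moreover, given the past at any stopping time $s$, the profile varies by at most $Kb$ on $[s,s+b]$ with probability at least $1-e^{-\sqrt D}$.*

*Proof.* The profile changes only at recovery marks and incoming arrows of vertices within distance one of $A$ in $G$. These have total rate $O(D)$, and each changes the profile by $O(1/D)$. A Poisson tail bound proves the last assertion, and a union bound gives (ii).

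Choose at least $D/(d^2+1)$ vertices of $A$ at mutual distance at least $3$ in $G$. Such a vertex has type $0$ at time $t$ if it and all its neighbors have a recovery mark and no incoming arrow in $[t-1,t]$. These events are independent and have probability at least $c$. Hoeffding's inequality on a grid, together with (ii), gives the bound on $q_0$.

For a reservoir, (5) completes the proof. For a carrier, fix $r\in(0,1)$ and suppose that it does not recover before time $r$. This fails with probability at most $\gamma r$. Let $\delta_r:=\frac12\mathbb EY_r(r)$, and let $\rho$ be the first time $t\ge r$ with $p(t)<\delta_r$.

Before $\rho$, a susceptible carrier is re-infected at rate at least $\beta\delta_rD$. Hence w.h.p., up to time $\min\{\rho,D^2\}$, no pause lasts longer than $b$, and at most $\log^2D$ pauses begin in any unit interval. Only $O(\sqrt D\log^2D)$ source arrows per unit interval then fall in pauses. Thus $p(t)\ge Y_r(t)-o(1)$ up to and including that time, and (5) forces $\rho>D^2$.

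This proves (iii), and it also gives $p(t)\ge Y_1(t)-o(1)$ on $[1,D^2]$. The resulting constant $\delta$ does not depend on $r$, so we may let $r\to0$. ∎

### B. The odds of a pause: Proofs of Theorems 1(a) and 2(a)

Fix $r\in(0,1)$. Let $\mathbb P'$ be the carrier model with the carrier's recovery marks in $[0,r]$ deleted. It is within $\gamma r$ of $\mathbb P_{\rm c}$ in total variation. Define
$$
\pi(t):=\mathbb P'(\text{the carrier is susceptible at }t\mid\mathcal F_t),\qquad R:=\frac{\pi}{1-\pi}.
$$
Then $R=0$ on $[0,r]$. Afterwards, the carrier recovers at rate $\gamma$ and is re-infected at rate $\beta Dp$. While infected, it adds $\beta D(1-p)$ to the total rate of observed events. Between such events, Bayes' rule therefore gives unnormalized weights $w_1$ (infected) and $w_0$ (susceptible) satisfying
$$
w_1'=-\gamma w_1+\beta Dp\,w_0-\beta D(1-p)w_1,\qquad w_0'=\gamma w_1-\beta Dp\,w_0.
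$$
Hence $R=w_0/w_1$ satisfies
$$
R'=\gamma(1+R)+\beta D(1-2p)R-\beta DpR^2.\tag{6}
$$
A type-$j$ infection in $A$ multiplies $R$ by $z_j$, and other events leave it unchanged. We regard $R$ as a functional of the observations and study it under $\mathbb P_\beta$, where type-$j$ infections in $A$ occur at rate $\beta D(j+1)q_j$.

**Lemma 2.** *Let $\delta>0$ be fixed, and let $\zeta\ge r$ be an $(\mathcal F_t)$-stopping time with $p\ge\delta$ on $[r,\zeta)$. Put $\bar R(t):=R(t)\mathbf 1\{t<\zeta\}$. For large $D$ we have $\bar R\le2/\delta$, and the following hold under $\mathbb P_\beta$.*

(i) *For $x\in[0,1]$, the drift of $\bar R^{1+x}$ is at most $C\bar R^x+\beta D\,\Psi_t(x)\bar R^{1+x}$.*

(ii) *For $r\le s\le t$, we have $\mathbb E[\bar R(t)\mid\mathcal F_s]\le\bar R(s)e^{-\beta\delta D(t-s)}+C/D$. In particular, $\mathbb E\bar R(t)\le C/D$.*

(iii) *For every bounded stopping time $\tau$,*
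$$
\mathrm{TV}(\tau)\le\gamma r+\mathbb P_\beta(\zeta<\tau)+\Big(\beta\,\mathbb E\int_0^\tau D\bar R^2\,dt\Big)^{1/2}.
$$

*Proof.* Before $\zeta$, the right side of (6) is negative at $R=2/\delta$, and $R$ has no upward jumps. This bounds $\bar R$.

For (i), combine (6) with the jump rates, discard the term $-\beta DpR^2$, and apply (2). Killing at $\zeta$ only lowers the drift. Part (ii) follows from the case $x=0$.

For (iii), a type-$j$ vertex of $A$ has observed infection intensity $\mu=\beta(j+1)$ under $\mathbb P_\beta$, and $\mu'=\beta(j+1-\pi)$ under $\mathbb P'$. All other intensities agree. By the likelihood formula for point processes [15], the relative entropy of $\mathbb P_\beta$ with respect to $\mathbb P'$ on $\mathcal F_{\tau\wedge\zeta}$ equals
$$
\mathbb E\int_0^{\tau\wedge\zeta}\sum\Big(\mu\log\frac{\mu}{\mu'}-\mu+\mu'\Big)dt,
$$
where the sum is over the susceptible vertices of $A$. Each summand is at most
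$$
(\mu-\mu')^2/\mu'\le\beta\pi^2/(1-\pi)\le\beta R^2.
$$
If $\mathcal E\in\mathcal F_\tau$, then $\mathcal E\cap\{\tau\le\zeta\}\in\mathcal F_{\tau\wedge\zeta}$. Pinsker's inequality now proves (iii). ∎

*Proof of Theorem 1(a).* Let $p_1:=p_*-D^{-1/3}$. Let $\zeta$ be the first time at which either $t\ge r$ and $p(t)<\delta$, or $t\ge T_0$ and $p(t)<p_1$. By (5), we can choose $\delta=\delta(r)<1/3$ so that $\zeta>D^2$ w.h.p. under $\mathbb P_\beta$.

Suppose that $p(t)\ge\underline p$ for all $t\in[t_1,t_2]$ with $t<\zeta$, where $t_1\ge r$ and $\underline p$ is bounded away from $0$ and $1/3$. We claim that
$$
\mathbb E\int_{t_1}^{t_2}D\bar R^2\,dt\le C/D+Ct_2D^{-k(\underline p)}.\tag{7}
$$

Put $x:=k(\underline p)$. If $\underline p>1/3$, let $f(y):=y^2$. If $\underline p<1/3$, let $f(y):=y^{1+x}-\eta y^2$, where the constant $\eta>0$ is small enough that $f$ is convex and increasing on $[0,2/\delta]$.

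In both cases $f(0)=0$. Convexity therefore gives $yf'(y)\ge f(y)\ge0$ and $(j+1)(f(z_jy)-f(y))\le-f(y)$. Before $\zeta$, the drift of $f(R)$ is thus at most
$$
CR^x+\beta D\big[(1-p)\big(Rf'(R)-f(R)\big)-pRf'(R)\big].
$$
The bracket is nonincreasing in $p$, so we may replace $p$ by $\underline p$. It then equals $-(3\underline p-1)R^2$ in the first case. In the second case it equals $-\eta(1-3\underline p)R^2$, because $(1+x)(1-2\underline p)=1-\underline p$. Integrating,
$$
c\,\mathbb E\int_{t_1}^{t_2}D\bar R^2\,dt\le\mathbb Ef(\bar R(t_1))+C\int_{t_1}^{t_2}\mathbb E\bar R^x\,dt.
$$
The bound $f(y)\le Cy$, Lemma 2(ii) and Jensen's inequality now give (7).

Apply (7) on $[r,T_0]$ with $\underline p=\delta$, and on $[T_0,T]$ with $\underline p=p_1$. Both bounds are $o(1)$, since $k(p_1)=\kappa_*-O(D^{-1/3})$. Lemma 2(iii) yields $\limsup\mathrm{TV}(T)\le\gamma r$, and $r$ is arbitrary. ∎

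The first application of (7) did not use $2\beta\ne\gamma$. Hence, for all rates,
$$
\mathrm{TV}(T_0)\to0.\tag{8}
$$

*Proof of Theorem 2(a).* Now let $\zeta$ be the first time $t\ge r$ at which $p(t)<\delta$, or the profile has varied by more than $Kb$ on $[t-b,t]$. By (5) and the proof of Lemma 1(ii), a suitable $\delta=\delta(r)$ gives $\zeta>D^2$ w.h.p. under $\mathbb P_\beta$.

Fix $s\ge r$, condition on $\mathcal F_s$, and suppose that $s<\zeta$. Put $x:=(1-1/\log D)\kappa(s)$. For $t\in[s,s+b]$ with $t<\zeta$, (4) gives
$$
\Psi_t(x)\le-\frac{\delta}{\log D}+O(b)\le-\frac{\delta}{2\log D}.
$$
For $t\ge s+b/2$, Lemma 2(ii) and Jensen's inequality give $\mathbb E[\bar R(t)^x\mid\mathcal F_s]\le CD^{-x}$. Applying Lemma 2(i) and Grönwall's inequality on $[s+b/2,s+b]$, we obtain
$$
\mathbb E[\bar R(s+b)^{1+x}\mid\mathcal F_s]\le Ce^{-c\sqrt D/\log D}+CD^{-1-x}\log D.
$$
Since $\bar R$ is bounded and $D^{-x}\le eD^{-\kappa(s)}$, it follows that
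$$
\mathbb E[D\bar R(s+b)^2\mid\mathcal F_s]\le CD^{-\kappa(s)}\log D.
$$

Multiply by $\mathbf 1\{s<\sigma(a)\wedge\zeta\}$, take expectations, and integrate over $s\ge r$. On $[r,2]$ we use $\kappa(s)\ge\delta$, from (3). The omitted interval $[r,r+b]$ contributes $O(b)$, by Lemma 2(ii). Therefore
$$
\mathbb E\int_0^{\sigma(a)}D\bar R^2\,dt\le Cb+C(D^{-\delta}+a)\log D=o(1).
$$
Apply Lemma 2(iii) and let $r\to0$. ∎

### C. Learning the exposed set

Assumption 2 is in force from here on. Let $u,w\in V$ be distinct, and let $B$ range over the subsets of $V\setminus\{u\}$ of size at most $d$.

Let $L(u,B)$ be the time in $[0,T_0]$ during which $u$ and all of $B$ are susceptible. Let $N(u,B)$ count the infections of $u$ from such states. For $w\notin B$, define $L(u,w,B)$ and $N(u,w,B)$ by also requiring $w$ to be infected. Set
$$
\hat A:=\{u:N(u,B)\ge1\text{ for all }B\},\qquad\lambda_u:=\min_B\frac{N(u,B)}{L(u,B)},
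$$
$$
\hat{\mathcal N}(u):=\{w:N(u,w,B)-\lambda_uL(u,w,B)\ge\log^{7/4}n\text{ for all }B\not\ni w\}.
$$

**Lemma 3.** *Under either hypothesis, w.h.p. $\hat A=A$ and $\hat{\mathcal N}(u)=\mathcal N(u)$ for all $u\in A$.*

*Proof.* By (8), it suffices to consider a reservoir. Let $u\in A$ and $w\in\mathcal N(u)\setminus B$. In each unit interval, independently of the past, each of the following events has probability at least $c$.

- Every vertex of $B\cup\{u\}$ has a recovery mark in the first quarter. The only arrow into any of these vertices is one source arrow to $u$ in the last quarter.
- There is a source arrow to $u$ in the first quarter, and an arrow from $u$ to $w$ in the second. There is no recovery mark at $w$, and none at $u$ in the first half. Every vertex of $B\cup\{u\}$ has a recovery mark in the third quarter and no incoming arrow in the second half.

The first event adds $1$ to $N(u,B)$ and at least $1/2$ to $L(u,B)$. The second adds at least $1/4$ to $L(u,w,B)$. There are $n^{O(1)}$ choices of $(u,w,B)$, so w.h.p. all these quantities are at least $cT_0$. In particular, $A\subseteq\hat A$. If $u\notin A$, then $N(u,\mathcal N(u))=0$. Hence $\hat A=A$.

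All intensities are bounded. By Bernstein's inequality for martingales, w.h.p. every count is within $O(\log^{3/2}n)$ of its compensator.

For $u\in A$, the infection rate in the states counted by $L(u,B)$ is at least $\lambda$, with equality when $B=\mathcal N(u)$. Thus $\lambda_u=\lambda+O(\log^{-1/2}n)$. If $w\in\mathcal N(u)$, the rate in the states counted by $L(u,w,B)$ is at least $\lambda+\beta$, so the statistic defining $\hat{\mathcal N}(u)$ is at least $cT_0$ for every $B$. If $w\notin\mathcal N(u)$, the statistic is $O(\log^{3/2}n)$ for $B=\mathcal N(u)$. ∎

### D. Short and long pauses: Proof of Theorem 2(b)

By Lemma 3, it suffices to analyze Steps 2–5 with the true set $A$ and the true neighborhoods. Let $\delta,K$ be as in Lemma 1. In this subsection, "the past" includes the history of the source.

**Lemma 4.** *Under either hypothesis, $\tau_m\le C\sqrt a\,D$ w.h.p. Inequality (1) holds w.h.p. under $\mathbb P_{\rm c}$ and fails w.h.p. under $\mathbb P_\lambda$.*

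*Proof.* Let $X(t)$ be the indicator that the source is infected. Unexplained infections have intensity $\lambda Dq_0X$. By the time-change theorem [15], the quantities
$$
e_i:=D\int_{\tau_{i-1}}^{\tau_i}q_0X\,dt
$$
are the initial terms of an i.i.d. $\mathrm{Exp}(\lambda)$ sequence. Together with Lemma 1, this shows that w.h.p. $\tau_0\le3$ and $cm/D\le\tau_m\le Cm/D$.

Let $\bar e$ be the mean of $e_1,\dots,e_m$, and let $F_e$ be the fraction of them that are at most $\varepsilon$. Since $m\ge D^2/\varepsilon^2$, Chebyshev's inequality gives
$$
-\varepsilon^{-1}\log(1-F_e)=\lambda+O_P(\varepsilon^{1/2}/D),\qquad1/\bar e=\lambda+O_P(\varepsilon/D).\tag{9}
$$
For a reservoir $g_i=e_i$, so (1) fails w.h.p.

Now consider a carrier, for which $g_i\ge e_i$. The carrier is infected at time $\tau_{i-1}$. The event $e_i\le\varepsilon<g_i$ thus requires it to recover, and then to cause an unexplained infection, before $D\int q_0X$ has advanced by $\varepsilon$. On that time scale, and while $q_0\ge\delta$, these two events have rates at most $\gamma/(\delta D)$ and $\beta$. Hence $F_e-F=O_P(\varepsilon^2/D)$, and the first estimate in (9) also holds for $F$.

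On the other hand, w.h.p. the interval $[3,cm/D]$ contains $\Omega(m/D)$ recovery marks of the carrier that are followed, for time $1/D$, by no incoming arrow and no further mark. Each of them adds at least $\delta$ to $\sum_{i\le m}(g_i-e_i)$. Therefore $\bar g\ge\bar e+c/D$, and (9) gives $1/\bar g\le\beta-c/D$ w.h.p. Since $\varepsilon\to0$, inequality (1) holds w.h.p. ∎

We turn to Step 2. Let $D_1$ be the number of vertices of $A$ that have a neighbor in $G$. Under $\mathbb P_\lambda$, comparing counts with their compensators gives
$$
\hat\lambda=\lambda+O_P(D^{-1/2}),\qquad\Delta=(\beta-\lambda)D\int_1^2\sum_jjq_j\,dt+O_P(\sqrt D).
$$
By (8), the same estimates hold for a carrier, which therefore passes Step 2 w.h.p.

If $D_1\to\infty$, then $D\int_1^2\sum_jjq_j\ge cD_1$ w.h.p. under $\mathbb P_\lambda$. To see this, use the second event in the proof of Lemma 3, with $B=\emptyset$ and one neighbor $w$ for each of the $D_1$ vertices. Each of these events is independent of all but boundedly many others, so Chebyshev's inequality applies.

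It follows that Step 2 correctly returns *reservoir* w.h.p. whenever $|\beta-\lambda|D_1>CD^{2/3}$, for a large enough constant $C$. We may therefore assume that
$$
|\hat\lambda-\lambda|\le D^{-1/3},\qquad|\beta-\lambda|D_1\le CD^{2/3}.\tag{10}
$$

**Lemma 5.** *Assume (10). Condition on the past at a grid time $s$, and suppose that $p(s)\ge\delta/2$ and $\kappa:=\kappa(s)<1$. Write $h:=h(s)$. For large $D$:*

(i) *under $\mathbb P_\lambda$, the time $s$ raises an alarm with probability at most $2h^{-1-\kappa}+e^{-\sqrt D}$;*

(ii) *under $\mathbb P_{\rm c}$, if the carrier is susceptible at time $s$, then $s$ raises an alarm with probability at least $h^{-\kappa}/2$.*

*Proof.* Write $M(t):=M(s,t)$. Let $\tau$ be the first time at which $M$ reaches $h$, or $t=s+\ell$, or the profile has moved by more than $Kb$ since time $s$. By Lemma 1, the last alternative has probability at most $e^{-\sqrt D}$. Since $\kappa<1$, we have $\Psi_s(\kappa)=0$, and so $\Psi_t(\kappa)=O(b)$ before $\tau$.

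For (i), the drift of $M^{1+\kappa}$ is $M^{1+\kappa}$ times
$$
(1+\kappa)\hat\lambda D(1-2p)-D\sum_j(\lambda+\beta j)\,q_j\,(1-z_j^{1+\kappa}).
$$
By (2), (10) and $D\sum_jjq_j\le dD_1$, this factor is $\lambda D\Psi_t(\kappa)+O(D^{2/3})=O(D^{2/3})$. Since $D^{2/3}\ell\to0$, we have $\mathbb EM(\tau)^{1+\kappa}\le2$. Markov's inequality proves (i).

For (ii), let $W(t):=M(t)^\kappa\,\mathbf 1\{\text{the carrier is susceptible throughout }[s,t]\}$. During a pause, type-$j$ infections in $A$ occur at rate $\beta Djq_j$, and the pause ends at rate $\beta Dp$. The drift of $W$ is therefore $W$ times
$$
\kappa\hat\lambda D(1-2p)-\beta D\sum_jjq_j(1-z_j^\kappa)-\beta Dp=\beta D\Psi_t(\kappa)+O(D^{2/3}).
$$
Hence $\mathbb EW(\tau)=1-o(1)$.

Since $M$ has no upward jumps, $W(\tau)\le h^\kappa$. The probability that $\tau=s+\ell$ and the pause is still in progress is at most $e^{-c\log^2D}$. Consequently,
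$$
1-o(1)\le h^\kappa\big(\mathbb P(\text{alarm})+e^{-c\log^2D}+e^{-\sqrt D}\big).
$$
As $h^\kappa=D^\kappa a^{2/3}\le D\log D$, part (ii) follows. ∎

*Proof of Theorem 2(b).* Let $\zeta$ be the first time $t\ge1$ at which (i) or (ii) of Lemma 1 fails. Then $\zeta>D^2>\sigma(a)$ w.h.p. Lemma 4 shows that Step 4 errs with probability $o(1)$, so it remains to consider Step 5.

Under $\mathbb P_\lambda$, we use $h(s)^{-1-\kappa(s)}\le D^{-1-\kappa(s)}a^{-4/3}$. Before $\zeta$, the function $\kappa$ varies by $O(b)$ on intervals of length $b$. The sum of $D^{-1-\kappa(s)}$ over grid times $s<\sigma(a)\wedge\zeta$ is therefore at most $2a+1$. By Lemma 5(i), the probability of a false alarm is $O(a^{-1/3})+o(1)$.

Under $\mathbb P_{\rm c}$, divide $[2,\infty)$ into blocks of length $b$. Call a block *useful* if its starting time $t$ satisfies $t<\zeta$ and $\kappa(t)\le1-D^{-1/3}$.

Condition on the past at the start of a useful block. With probability at least $cb$, the carrier has a recovery mark in the first quarter of the block, followed by no incoming arrow for time $1/D$. It is then susceptible at a grid time in the first half of the block. Let $s$ be the first such grid time. Outside an event of probability $e^{-\sqrt D}$, we have $p(s)\ge\delta/2$ and $\kappa(s)=\kappa(t)+O(b)<1$. Since $\ell<b/2$, Lemma 5(ii) shows that an alarm occurs within the block with conditional probability at least
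$$
c\,a^{-2/3}\,b\,D^{-\kappa(t)}.\tag{11}
$$

If Step 5 is reached, then $\sigma(a)\le C\sqrt a\,D$, outside an event of probability $o(1)$, by Lemma 4. On the blocks before $\zeta$ that are not useful, the clock runs at rate at most $2/D$, so these blocks contribute $O(\sqrt a)$. The useful blocks completed before $\sigma(a)$ therefore contribute at least $a/2$, and their conditional probabilities (11) sum to at least $ca^{1/3}$.

For any adapted sequence of events, the probability that their conditional probabilities reach a total of $y$ while none of the events occurs is at most $e^{-y}$. Thus Step 5 misses the carrier with probability at most $e^{-ca^{1/3}}+o(1)$.

Finally, when Step 1 is correct, the algorithm uses no observations after time $\max\{T_0,\sigma(a)+\ell\}$. ∎

### E. Fixed time horizons: Proof of Theorem 1(b) and (c)

Run Algorithm 1 with $a\to\infty$ sufficiently slowly, and return *reservoir* if it has not stopped by time $T$. By Theorem 2(b), it suffices to show that $\sigma(a)+T_0\le T$ w.h.p. under $\mathbb P_{\rm c}$. For part (b), this follows from $\sigma(a)\le2+aD$.

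In part (c), only the source can infect vertices of $A$. W.h.p., every vertex of $A$ has a recovery mark in every subinterval of $[0,D^2]$ of length $T_0$. On this event $p(t)\le Y_{T_0}(t)$, so (5) gives $p(t)\le p_*+D^{-1/3}$ on $[T_0,D^2]$. The first inequality in (3) is an equality, so $\kappa(t)\le\kappa_*+O(D^{-1/3})$ on this interval. Hence $\sigma(a)\le T_0+2aD^{\kappa_*}$, which is $o(T)$ for slowly growing $a$. ∎

## IV. Conclusion

Rapid re-infection exposes a reporting super-spreader in constant time, but hides a silent one for a time polynomial in its degree. We found the exponent on all bounded-degree networks, and the exact order of the critical window for $2\beta>\gamma$ and for stars with $2\beta<\gamma$.

Several questions remain. The two parts of Theorem 2 differ by a factor of $\log D$, and we have not determined the exact order at $2\beta=\gamma$. Our algorithm requires bounded degrees, whereas [1] allows the ordinary vertices to have degree $n^{o(1)}$. It also requires exact event times and complete reports from everyone but the carrier. It would be useful to know how the exponent changes when a constant fraction of the population is silent.
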